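\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\subjclass[2020]{60J25, 60K35, 91A22, 05C20}
\keywords{Garbage disposal game; Fermi function; Bonabeau model; fixation; acyclic orientations; payoff dispersion}

\title[Quadratic Payoff Dispersion and Fixation]{Quadratic Payoff Dispersion and Fixation in a Stochastic Garbage Disposal Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the stochastic garbage disposal game, neighboring agents compete under the Fermi rule, and the winner gains payoff and passes garbage to the loser. Li gave a linear lower bound on the growth of the payoff dispersion on a finite graph. We prove that the growth is almost surely quadratic on every finite graph with an edge, identify all possible limiting constants, and obtain a central limit theorem. These results come from a fixation theorem for every graph of bounded degree, finite or infinite, with arbitrary initial payoffs and with interaction rates bounded away from zero and infinity. The number of upsets on an edge has an exponential tail that does not depend on the size of the graph, each edge eventually has a permanent winner, and neighboring payoffs separate at linear speed. On finite graphs, all garbage loads converge for every positive disposal efficiency. With equal rates and positive initial loads, the garbage concentrates on one agent almost surely if and only if the graph is complete. This corrects an earlier assertion made for all connected graphs.
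\end{abstract}

\maketitle

\section{Introduction}

When success in one contest improves the odds in the next, a population of identical agents can develop a hierarchy. Bonabeau, Theraulaz and Deneubourg \cite{BTD} modeled this effect with a winning probability that is a Fermi function of the difference between two scores. Weisbuch and Stauffer \cite{WS} simulated a version with agents fixed on a lattice and observed checkerboard domains of winners and losers, and Li \cite{LiBon} studied the stability of the egalitarian state on graphs. In those works scores relax toward zero. Without relaxation the scores are unbounded, and the question is whether the order between two neighbors ever becomes final.

The stochastic garbage disposal game of Li \cite{Li} is a model without relaxation in which the winner of each contest also passes a fraction $\alpha$ of its garbage to the loser. Let $P_i(t)$ be the payoff of agent $i$, let $a$ be the stake of a contest, and let $V_t=\sum_iP_i(t)^2$ be the payoff dispersion. For a finite graph whose edges interact at rate one, the main theorem of \cite{Li} states that
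\[
\liminf_{t\to\infty}\frac{V_t}{t}\ge 2a^2|E|\qquad\text{a.s.},
\]
which gives a lower bound of order $\sqrt t$ on the payoff range. That paper asks for sharper growth estimates and limit laws, for the behavior of the garbage when $\alpha<1$ on general graphs, and for an extension to unequal rates. A later paper \cite{LiGroup} finds a unique dominant agent in a different, group-competition model, by an argument specific to complete graphs.

Fixation is known for several related processes. Analytis, Gelastopoulos and Stojic \cite{AGS} prove a strong law, and describe the possible limits, for finite-dimensional rich-get-richer processes whose increments depend only on the ranking of the coordinates. Menshikov and Shcherbakov \cite{MS} prove localization for a growth model with log-linear rates on a finite graph. Hil\'ario et al.\ \cite{HLNRSS} use mass transport to prove fixation of a resource flow on $\mathbb Z^d$ with a translation-invariant initial law. In the present game the increments depend on the sizes of the payoff gaps, and an agent may gain payoff more slowly than a neighbor whom it leads. We also assume no symmetry of the graph or of the initial state.

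Our first aim is to determine the long-term behavior of the payoffs. Define the score of an agent in an orientation of the graph as its outdegree minus its indegree, with edges weighted by their rates. Call the orientation \emph{stable} if the score strictly decreases along every arc. We prove that, on any graph of bounded degree with rates bounded away from zero and infinity, the contests on each edge eventually follow a random stable orientation $\sigma$. On a finite graph every stable orientation occurs with positive probability, and
\[
\lim_{t\to\infty}\frac{V_t}{t^2}=a^2\sum_i s_i(\sigma)^2\qquad\text{a.s.},
\]
where the $s_i(\sigma)$ are the scores. For unit rates the limit is at least $a^2|E|$, and this bound is attained on arbitrarily large connected graphs.

Our second aim is to describe the garbage on a finite graph. For every $\alpha\in(0,1]$ the loads converge, and the limit is carried by the sinks of $\sigma$. For unit rates we show that every noncomplete graph has a stable orientation with two sinks. With positive initial loads, almost-sure concentration on one agent therefore holds only on complete graphs. In particular \cite[Theorem~5]{Li}, which asserts concentration for $\alpha=1$ on all connected graphs, is false as stated. Section~\ref{sec:examples} gives the smallest counterexample.

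The proofs use the Lyapunov function method, for which see \cite{MPW}, and no result of \cite{Li}. The main step is a downward induction on speed. Suppose that an agent leads enough neighbors to gain payoff at speed $v$. A slower neighbor is unlikely to catch it. A neighbor that is about as fast, and comes close, is within reach of a speed higher than $v$. Since speeds are bounded, finitely many steps of this kind bound the time that any edge spends near a tie.

The contributions are the following.
\begin{itemize}
\item On graphs of bounded degree, with rates bounded away from zero and infinity, we prove fixation of every edge and a uniform exponential tail for the number of upsets.
\item On finite graphs we obtain the exact quadratic growth of the dispersion, the support of the limit, and the Gaussian fluctuations.
\item On finite graphs we prove convergence of the garbage for all $\alpha\in(0,1]$. For unit rates and positive initial loads we determine the graphs on which it concentrates almost surely.
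\end{itemize}

Section~2 defines the model and Section~3 states the results. Section~4 contains the lemmas and proofs, Section~5 works out examples, and Section~6 lists remaining questions.

\section{Model}

Let $G=(S,E)$ be a finite or countable simple graph with $E\neq\emptyset$. Write $\Gamma(i)$ for the set of neighbors of agent $i$, and $d_i=|\Gamma(i)|$. The edges carry independent Poisson processes $N_{ij}=N_{ji}$ of rates $r_{ij}=r_{ji}$. Throughout the paper we assume that
\begin{equation}\label{eq:assumption}
d_i\le D\quad(i\in S),\qquad \rho\le r_{ij}\le1\quad(\{i,j\}\in E)
\end{equation}
for some $D<\infty$ and $\rho>0$. After a change of time scale, this covers all rates bounded away from zero and infinity, and hence all positive rates on a finite graph. We speak of \emph{unit rates} when $r_{ij}\equiv1$. The setting of \cite{Li} is a finite graph with unit rates.

Fix $a>0$, $\beta>0$ and $\alpha\in(0,1]$. Agent $i$ has a payoff $P_i(t)\in\mathbb R$ and a garbage load $x_i(t)\ge0$, with arbitrary deterministic initial values. At each jump of $N_{ij}$, agents $i$ and $j$ hold a \emph{contest}, which $i$ wins with probability
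\[
\frac1{1+\exp\{-\beta(P_i-P_j)\}},
\]
evaluated just before the jump. If $i$ wins, the update is
\[
(P_i,P_j)\longmapsto(P_i+a,\,P_j-a),\qquad
(x_i,x_j)\longmapsto\bigl((1-\alpha)x_i,\,x_j+\alpha x_i\bigr).
\]
If $j$ wins, the roles are exchanged. Paths are right-continuous. Note that the garbage has no effect on the evolution of the payoffs.

On an infinite graph we use the graphical construction of Harris \cite{Harris}, deciding each contest by an independent uniform mark. Consider sequences of $k$ contests that run backward in time within $[0,t]$, start at a given agent, and have an agent in common at each step. Their expected number is at most $(2Dt)^k/k!$. So the state of an agent at time $t$ depends on finitely many contests, and the construction defines a strong Markov process.

An \emph{upset} is a contest whose winner did not have the strictly larger payoff beforehand. For $e=\{i,j\}\in E$, let $U_e$ be the total number of times at which an upset occurs on $e$ or $\operatorname{sgn}(P_i-P_j)\in\{-1,0,1\}$ changes.

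An \emph{orientation} $\omega$ assigns signs $\omega_{ij}=-\omega_{ji}\in\{-1,1\}$ to the edges. We write $i\to j$ if $\omega_{ij}=1$, and say that a contest on this edge \emph{follows} $\omega$ if $i$ wins it. A \emph{sink} is an agent with no outgoing arc. The \emph{score} of $i$ is
\[
s_i(\omega)=\sum_{j\in\Gamma(i)}r_{ij}\,\omega_{ij},
\]
and $\omega$ is \emph{stable} if
\[
s_i(\omega)>s_j(\omega)\qquad\text{whenever }i\to j.
\]
A stable orientation has no directed cycle.

When $G$ is finite, we put $n=|S|$ and
\[
M=\sum_ix_i(0),\qquad V_t=\sum_iP_i(t)^2,\qquad R_t=\max_iP_i(t)-\min_iP_i(t).
\]
The total garbage equals $M$ at all times. The normalization $\sum_iP_i(0)=0$ of \cite{Li} is allowed but not needed. We write $\|\cdot\|$ for the Euclidean norm.

\section{Main Results}

We begin with the fixation theorem, which defines the random orientation $\sigma$. The statements on payoff dispersion and on garbage are then expressed in terms of $\sigma$.

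\begin{theorem}[Fixation on graphs of bounded degree]\label{thm:fixation}
Let $G$ be finite or infinite, and assume \eqref{eq:assumption}.
\begin{enumerate}
\item[(i)] There is a finite constant $C$, depending only on $D$, $\rho$ and $a\beta$, such that for all initial payoffs,
\[
\Prob(U_e\ge k)\le C\exp(-k/C)\qquad(e\in E,\ k\ge0).
\]
\item[(ii)] Almost surely there is a stable orientation $\sigma$ such that, on each edge, all but finitely many contests follow $\sigma$. Moreover,
\[
\lim_{t\to\infty}\frac{P_i(t)}t=a\,s_i(\sigma)\qquad\text{for all }i\in S\quad\text{a.s.}
\]
\end{enumerate}
\end{theorem}

For unit rates the scores are integers, so $\lim_{t\to\infty}|P_i(t)-P_j(t)|/t\ge a$ on every edge.

\begin{theorem}[Quadratic growth of payoff dispersion]\label{thm:dispersion}
Let $G$ be finite.
\begin{enumerate}
\item[(i)] An orientation $\omega$ satisfies $\Prob(\sigma=\omega)>0$ if and only if it is stable.
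\item[(ii)] Write $s=s(\sigma)$, and let $\sum_{i\to j}$ run over the arcs of $\sigma$. Then
\[
\lim_{t\to\infty}\frac{V_t}{t^2}=a^2\|s\|^2=a^2\sum_{i\to j}r_{ij}(s_i-s_j)>0\qquad\text{a.s.}
\]
\item[(iii)] Conditionally on $\sigma$, as $t\to\infty$,
\[
\frac{V_t-a^2\|s\|^2t^2}{t^{3/2}}
\]
converges in distribution to a centered normal variable with variance
\[
4a^4\sum_{i\to j}r_{ij}(s_i-s_j)^2.
\]
\end{enumerate}
\end{theorem}

Thus the set of possible values of $\lim V_t/t^2$ depends neither on $\beta$ nor on the initial payoffs.

\begin{corollary}[Sharp bounds for dispersion and range]\label{cor:bounds}
Let $G$ be finite with unit rates. Almost surely,
\[
a^2|E|\le\lim_{t\to\infty}\frac{V_t}{t^2}\le a^2\sum_id_i^2,
\qquad
2a\min_id_i\le\lim_{t\to\infty}\frac{R_t}t\le2a\max_id_i.
\]
The lower bound for the dispersion is attained with positive probability on each grid $\{0,1,2\}^k$, and the upper bound on each bipartite graph. The two bounds for the range coincide on regular graphs.
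\end{corollary}

\begin{theorem}[Convergence of the garbage loads]\label{thm:garbage}
Let $G$ be finite and $\alpha\in(0,1]$. Almost surely each $x_i(t)$ converges exponentially fast, and its limit is zero unless $i$ is a sink of $\sigma$. If $\alpha=1$, all loads are constant after an almost surely finite time.
\end{theorem}

\begin{theorem}[Characterization of garbage concentration]\label{thm:complete}
Let $G$ be finite with unit rates, let $\alpha\in(0,1]$, and suppose that $x_i(0)>0$ for all $i$. Then
\[
\max_ix_i(t)\longrightarrow M\qquad\text{a.s.}
\]
if and only if $G$ is complete. If $G$ is not complete, then with positive probability
\[
\max_ix_i(t)\le M-\min_ix_i(0)\qquad\text{for all }t\ge0.
\]
\end{theorem}

\section{Proofs of the Main Results}

We first bound the time that an edge spends near a tie and deduce fixation. We then turn to the dispersion and to the garbage. Dividing all payoffs by $a$, we assume in this section that $a=1$ and that the winning probability is $p(P_i-P_j)$, where
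\[
p(y)=\frac1{1+e^{-by}}
\]
and $b$ is the original value of $a\beta$. Note that $1-p(y)=p(-y)\le e^{-by}$.

\subsection{Time Spent Near a Tie}

In this subsection and the next, constants may depend on $D$, $\rho$, $b$ and any indicated parameters, but on nothing else. For $e=\{i,j\}$, let $g_e=|P_i-P_j|$ be the \emph{gap} of $e$. One contest changes a difference $P_i-P_j$ by at most $2$.

Let $P^{ij}$ be the state obtained from $P\in\mathbb R^S$ when $i$ beats its neighbor $j$. We call these states the \emph{successors} of $P$. For a measurable function $f$ of finitely many payoffs, set
\[
\LL f(P)=\sum_{i}\sum_{j\in\Gamma(i)}r_{ij}\,p(P_i-P_j)\bigl(f(P^{ij})-f(P)\bigr).
\]
If $f$ is also bounded, Dynkin's formula gives
\begin{equation}\label{eq:dynkin}
\E\int_0^t\LL f(P(u))\,du=\E f(P(t))-f(P(0)).
\end{equation}

We use two elementary facts repeatedly. The first is a \emph{comparison rule}: if $f(P)=h(P)$ and $f\ge h$ at all successors of $P$, then $\LL f(P)\ge\LL h(P)$. The second is that at most $D^2$ edges meet $\{i\}\cup\Gamma(i)$. Hence the contests that can change a function of these payoffs have total rate at most $D^2$.

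For $B\subseteq\Gamma(i)$, define the \emph{speed} and, if $B\ne\emptyset$, the \emph{margin}
\[
v(i,B)=\sum_{j\in B}r_{ij}-\sum_{j\in\Gamma(i)\setminus B}r_{ij}\in[-D,D],
\qquad
m_{i,B}(P)=\min_{j\in B}(P_i-P_j).
\]
Thus $v(i,B)$ is the rate at which $i$ gains payoff if it always beats the agents of $B$ and always loses to its other neighbors. Fix $K_0\ge1$ with $2De^{-bK_0}\le\rho/4$, and put
\[
\gamma=\frac{\rho}{16D},\qquad
B_j(P)=\{l\in\Gamma(j):P_l-P_j\le K_0\},\qquad
w_j(P)=v\bigl(j,B_j(P)\bigr).
\]
The number $w_j$ is an optimistic estimate of the current speed of $j$.

\begin{lemma}[Drift away from a slow neighbor]\label{lem:drift}
Let $j\in B\subseteq\Gamma(i)$ and $v\le v(i,B)$. At every state with $m_{i,B}\ge K_0$ and $w_j\le v-\rho$,
\[
\LL e^{-\gamma(P_i-P_j)}\le0.
\]
\end{lemma}

\begin{proof}
The drift of $P_k$ is
\[
\mu_k=\sum_{l\in\Gamma(k)}r_{kl}\bigl(2p(P_k-P_l)-1\bigr).
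\]
We have $|2p-1|\le1$, and $2p(y)-1$ is within $2e^{-bK_0}$ of $\operatorname{sgn}y$ when $|y|\ge K_0$. Hence
\[
\mu_i\ge v(i,B)-\frac\rho4\ge v-\frac\rho4,\qquad
\mu_j\le w_j+\frac\rho4\le v-\frac{3\rho}4.
\]
The difference $P_i-P_j$ makes jumps of size at most $2$, at total rate at most $2D$. Since $e^y-1\le y+y^2$ for $|y|\le1$,
\[
e^{\gamma(P_i-P_j)}\,\LL e^{-\gamma(P_i-P_j)}
\le-\gamma(\mu_i-\mu_j)+8D\gamma^2
\le-\frac{\gamma\rho}2+8D\gamma^2=0.\qedhere
\]
\end{proof}

For a finite horizon $t$, define
\begin{align*}
J_t(K)&=\sup\,\E\int_0^t\one\{g_e(P(u))\le K\}\,du,\\
A_t(v,K)&=\sup\,\E\int_0^t\one\{|m_{i,B}(P(u))|\le K\}\,du.
\end{align*}
Both suprema run over all initial payoffs. The first also runs over all edges $e$. The second also runs over all pairs $(i,B)$ with $\emptyset\ne B\subseteq\Gamma(i)$ and $v(i,B)\ge v$, and is zero if there is no such pair. Both quantities are at most $t$. Taking $B$ to be a single neighbor shows that
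\begin{equation}\label{eq:JA}
J_t(K)\le A_t(-D,K).
\end{equation}

\begin{lemma}[Reduction to a higher speed]\label{lem:reduction}
For every $K\ge K_0$ there is a constant $C_K$ such that, for all $L\ge K$, $v\in\mathbb R$ and $t\ge0$,
\[
A_t(v,K)\le C_K\Bigl(1+e^{-\gamma L}J_t(K_0+2)+A_t(v+\rho,L+2)\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $(i,B)$ with $B\neq\emptyset$ and $v(i,B)\ge v$. Write $m=m_{i,B}$, and $X_j=P_i-P_j$ for $j\in B$. Call $j$ \emph{slow} if $w_j\le v-\rho$, and \emph{fast} otherwise. We construct one test function for large margins and another for bounded margins, and then take their maximum.

\smallskip\noindent\emph{Step 1: large margins.} Let
\[
W_j=e^{-\gamma(X_j-K)}\,\one\{j\text{ is slow or }X_j\le L\},\qquad W=\sum_{j\in B}W_j.
\]
Each $W_j$ depends only on the payoffs in $\{j\}\cup\Gamma(j)$. We claim that
\begin{equation}\label{eq:W}
\LL W\le\mathcal R\qquad\text{on }\{m>K\},
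\end{equation}
where
\begin{align*}
\mathcal R={}&2D^2\sum_{j\in B}\ \sum_{\substack{\emptyset\ne B'\subseteq\Gamma(j)\\ v(j,B')\ge v+\rho}}\one\{|m_{j,B'}|\le L+2\}\\
&+D^2e^{-\gamma(L-K)}\sum_{j\in B}\sum_{l\in\Gamma(j)}\one\{|P_j-P_l|\le K_0+2\}.
\end{align*}
Take a state $P$ with $m>K$ and an agent $j\in B$. There are three cases.

Suppose that $j$ is slow. Then $W_j\le e^{-\gamma(X_j-K)}$ everywhere, with equality at $P$. The comparison rule and Lemma~\ref{lem:drift} give $\LL W_j(P)\le0$.

Suppose that $j$ is fast and $X_j\le L+2$. At every successor $X_j>K-2$, so $W_j\le e^{2\gamma}\le2$ there. Hence $\LL W_j(P)\le2D^2$. Since $X_j>K\ge K_0$, we have $i\notin B_j(P)$. The set $B'=B_j(P)\cup\{i\}$ therefore satisfies
\[
v(j,B')=w_j(P)+2r_{ij}>v+\rho,\qquad m_{j,B'}(P)=-X_j\in[-L-2,0].
\]
So $\LL W_j(P)$ is bounded by the terms with index $j$ in the first line of $\mathcal R$.

Suppose that $j$ is fast and $X_j>L+2$. Then $W_j(P)=0$, and $X_j>L$ at every successor. At a successor, $W_j$ is therefore at most $e^{-\gamma(L-K)}$, and it vanishes unless $j$ has become slow. For that to happen the set $B_j$ must change, which requires $|P_j-P_l|\le K_0+2$ at $P$ for some $l\in\Gamma(j)$. So $\LL W_j(P)$ is bounded by the terms with index $j$ in the second line of $\mathcal R$. Summing over $j$ proves \eqref{eq:W}.

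Put $K_1=K+\gamma^{-1}\log(2D)$. Since $L\ge K$, the definition of $W$ also gives
\begin{equation}\label{eq:Wsize}
W\ge1\ \text{ on }\{m\le K\},\qquad W\le\tfrac12\ \text{ on }\{m\ge K_1\}.
\end{equation}

\smallskip\noindent\emph{Step 2: bounded margins.} Choose $\theta>0$ with
\[
\rho\,p(-K)(e^\theta-1)\ge D^2+1,
\]
and let
\[
H=\tfrac12e^{-\theta(K_1+2)}\bigl(e^{\theta m}-e^{-\theta K}\bigr)^+,
\qquad c_K=\tfrac12e^{-\theta(K_1+2+K)}.
\]
Then $H\le\frac12$ on $\{m\le K_1+2\}$.

If $m\ge-K$, agent $i$ beats a given member of $B$ at rate at least $\rho\,p(-K)$, and this raises $m$ by at least $1$. Any other contest lowers $e^{\theta m}$ by at most $e^{\theta m}$. Consequently
\[
\LL e^{\theta m}\ge\bigl(\rho\,p(-K)(e^\theta-1)-D^2\bigr)e^{\theta m}\ge e^{-\theta K}
\qquad\text{on }\{m\ge-K\},
\]
and the comparison rule gives $\LL H\ge c_K$ there. On $\{m<-K\}$ the function $H$ takes its minimum value, so $\LL H\ge0$. Thus at every state
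\begin{equation}\label{eq:H}
\LL H\ge c_K\one\{m\ge-K\}.
\end{equation}

\smallskip\noindent\emph{Step 3: the maximum.} Define
\[
\Psi=\max\bigl\{1-W,\ \min(H,\tfrac12)\bigr\}\in[0,1].
\]
We claim that at every state $P$,
\begin{equation}\label{eq:Psi}
\LL\Psi\ge c_K\one\{|m|\le K\}-\mathcal R.
\end{equation}

Suppose first that $W(P)<1$ and $\Psi(P)=1-W(P)$. Then $m>K$ by \eqref{eq:Wsize}. The comparison rule and \eqref{eq:W} give $\LL\Psi\ge-\LL W\ge-\mathcal R$ at $P$, which is \eqref{eq:Psi}.

At any other state, $\Psi(P)=\min(H(P),\frac12)$. Moreover $m<K_1$, because \eqref{eq:Wsize} places every state with $m\ge K_1$ in the first case. Hence $H\le\frac12$ at $P$ and at its successors. So $\Psi(P)=H(P)$, and $\Psi\ge H$ at the successors. The comparison rule and \eqref{eq:H} now give \eqref{eq:Psi}.

Applying \eqref{eq:dynkin} to $\Psi$, we obtain
\begin{align*}
c_K\,\E\int_0^t\one\{|m(P(u))|\le K\}\,du
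\le1&+2^{D+1}D^3A_t(v+\rho,L+2)\\
&+D^4e^{\gamma K}e^{-\gamma L}J_t(K_0+2).
\end{align*}
The constant $c_K$ does not depend on $L$, $v$ or $t$. Taking the supremum over $(i,B)$ and the initial payoffs proves the lemma.
\end{proof}

\begin{lemma}[Bounded occupation times]\label{lem:occupation}
For every $K\ge K_0$ there is a constant $C'_K$ such that $J_t(K)\le C'_K$ for all $t$.
\end{lemma}

\begin{proof}
Call $v$ \emph{good} if, for every $K\ge K_0$ and $\varepsilon>0$, there is a constant $C(v,K,\varepsilon)$ such that
\[
A_t(v,K)\le C(v,K,\varepsilon)+\varepsilon J_t(K_0+2)\qquad\text{for all }t.
\]
Every $v>D$ is good, because then $A_t(v,K)=0$.

Suppose that $v+\rho$ is good. Given $K$ and $\varepsilon$, choose $L\ge K$ with $C_Ke^{-\gamma L}\le\varepsilon/2$. In Lemma~\ref{lem:reduction}, bound the last term by using that $v+\rho$ is good, with parameters $L+2$ and $\varepsilon/(2C_K)$. This shows that $v$ is good. After $\lfloor2D/\rho\rfloor+1$ steps we conclude that $-D$ is good.

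By \eqref{eq:JA},
\[
J_t(K)\le C(-D,K,\tfrac12)+\tfrac12J_t(K_0+2).
\]
Take $K=K_0+2$. Since $J_t(K_0+2)\le t<\infty$, we get $J_t(K_0+2)\le2C(-D,K_0+2,\frac12)$. Substituting this bound in the same inequality gives the result for all $K\ge K_0$.
\end{proof}

\subsection{Fixation}

Upsets can also occur across large gaps, which Lemma~\ref{lem:occupation} does not control. We treat them as a perturbation of the dynamics in which the larger payoff always wins.

\begin{lemma}[Integrability of the upset rate]\label{lem:upsets}
There is a constant $C$ such that, for every edge $e$ and all initial payoffs,
\[
\E\int_0^\infty\exp\{-b\,g_e(P(u))\}\,du\le C.
\]
\end{lemma}

\begin{proof}
Let $I_t\le t$ be the supremum, over edges and initial payoffs, of the same expectation with the integral taken over $[0,t]$. Fix $e=\{i,j\}$ and write $Y=g_e$. Let $F$ be the set of edges containing $i$ or $j$, and let $F'$ be the set of edges meeting $\Gamma(i)\cup\Gamma(j)$. Then $|F|\le2D$ and $|F'|\le2D^2$.

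Define $\LL_0$ as $\LL$, with $p$ replaced by $p_0(y)=(1+\operatorname{sgn}y)/2$. We have $|p(y)-p_0(y)|\le e^{-b|y|}$. Hence every bounded function $f$ of the payoffs in $\Gamma(i)\cup\Gamma(j)$ satisfies
\begin{equation}\label{eq:perturb}
|\LL f-\LL_0f|\le4\sup|f|\sum_{e'\in F'}\exp(-bg_{e'}).
\end{equation}

Put
\[
\nu=\operatorname{sgn}(P_i-P_j)\Bigl(\sum_{l\in\Gamma(i)}r_{il}\operatorname{sgn}(P_i-P_l)-\sum_{l\in\Gamma(j)}r_{jl}\operatorname{sgn}(P_j-P_l)\Bigr).
\]
Consider a state in which all gaps in $F$ exceed $2$. No single contest changes $\nu$. Under $\LL_0$, the gap $Y$ has drift $\nu$ and makes jumps of size at most $2$ at total rate at most $2D$. These include a jump of size $2$ at rate $r_{ij}\ge\rho$. Since $y^2/3\le e^y-1-y\le y^2$ for $|y|\le1$, at such a state
\begin{equation}\label{eq:twosided}
-\lambda\nu+\tfrac43\rho\lambda^2\le e^{\lambda Y}\LL_0e^{-\lambda Y}\le-\lambda\nu+8D\lambda^2
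\qquad(0<\lambda\le\tfrac12).
\end{equation}

Set
\[
\kappa=\min(b,\tfrac12),\qquad\eta=\frac{\rho\kappa}{16D},\qquad c=\frac{\eta\rho\kappa}2.
\]
Choose $K\ge K_0$ with $8D^2e^{-\eta K}\le c/2$, and define
\[
f=\one\{Y>K\}\Bigl(e^{-\kappa Y}\one\{\nu\le\rho\kappa\}-e^{-\eta Y}\one\{\nu>\rho\kappa\}\Bigr).
\]
Then $|f|\le e^{-\eta K}\le1$. If all gaps in $F$ exceed $K+2$, no contest changes the indicators in $f$. In that case \eqref{eq:twosided} gives
\[
\LL_0f\ge
\begin{cases}
\frac13\rho\kappa^2e^{-\kappa Y},&\nu\le\rho\kappa,\\[2pt]
\frac12\eta\rho\kappa\,e^{-\eta Y},&\nu>\rho\kappa,
\end{cases}
\]
and both expressions are at least $ce^{-bY}$. At every other state, $\LL_0f\ge-2|F'|\ge-4D^2$. Thus at all states
\[
ce^{-bY}\le\LL_0f+(c+4D^2)\sum_{e'\in F}\one\{g_{e'}\le K+2\}.
\]

Integrate along the process, apply \eqref{eq:perturb} and \eqref{eq:dynkin}, and take the supremum over $e$ and the initial payoffs. This yields
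\[
cI_t\le2+8D^2e^{-\eta K}I_t+2D(c+4D^2)J_t(K+2).
\]
The middle term is at most $cI_t/2$, and the last term is bounded by Lemma~\ref{lem:occupation}. Hence $I_t$ is bounded uniformly in $t$, and monotone convergence finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:fixation}]
Upsets on $e$ occur at rate at most $\exp(-bg_e)$. The sign of the payoff difference across $e$ changes at rate at most $2D\one\{g_e\le2\}$, which is at most $2D\exp(2b-bg_e)$. By Lemma~\ref{lem:upsets}, there is a constant integer $k_0\ge1$ such that $\E U_e\le k_0/2$ for all edges and all initial payoffs.

We now use the classical iteration of Khas'minskii \cite{Kh}. Markov's inequality gives $\Prob(U_e\ge k_0)\le\frac12$ from every initial state. Restarting the process after every $k_0$ counted events gives $\Prob(U_e\ge lk_0)\le2^{-l}$ for all $l\ge0$. This proves (i).

In particular, almost surely $U_e<\infty$ for all $e$. On each edge $\{i,j\}$ the sign of $P_i-P_j$ is then eventually equal to a constant $\sigma_{ij}$. This constant is nonzero, since the edge has infinitely many contests and a contest at a tie is an upset. As upsets cease, all but finitely many contests on the edge follow $\sigma$. So for each $i$ there is a finite random variable $\xi_i$ such that
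\begin{equation}\label{eq:representation}
P_i(t)=\xi_i+\sum_{j\in\Gamma(i)}\sigma_{ij}N_{ij}(t)\qquad\text{for all large }t.
\end{equation}
The strong law for Poisson processes gives $P_i(t)/t\to s_i(\sigma)$.

It remains to prove that $\sigma$ is stable. Fix an edge $\{i,j\}$. Let $\omega$ be a deterministic orientation of the edges containing $i$ or $j$, such that $i\to j$ and $s_i(\omega)\le s_j(\omega)$. The process
\[
Z^\omega(t)=\sum_{l\in\Gamma(i)}\omega_{il}N_{il}(t)-\sum_{l\in\Gamma(j)}\omega_{jl}N_{jl}(t)
\]
is a continuous-time random walk with bounded jumps, positive variance and nonpositive mean. Hence $\liminf_{t\to\infty}Z^\omega(t)=-\infty$ almost surely. On the event that $\sigma$ extends $\omega$, equation \eqref{eq:representation} gives
\[
\xi_i-\xi_j+Z^\omega(t)=P_i(t)-P_j(t)>0\qquad\text{for all large }t.
\]
That event therefore has probability zero. There are countably many choices of the edge and of $\omega$, so $\sigma$ is almost surely stable.
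\end{proof}

\subsection{Payoff Dispersion}

From now on $G$ is finite. We first show that any stable orientation can govern the process from time zero.

\begin{lemma}[Stable orientations can persist]\label{lem:persist}
If $\omega$ is stable, then with positive probability every contest follows $\omega$.
\end{lemma}

\begin{proof}
Let $t_1<t_2<\cdots$ be the times of the contests, and let $i_k\to j_k$ be the arc of $\omega$ on which the $k$th contest takes place. Put
\[
Q_i(t)=P_i(0)+\sum_{j\in\Gamma(i)}\omega_{ij}N_{ij}(t),\qquad
y_k=Q_{i_k}(t_k-)-Q_{j_k}(t_k-).
\]
As long as the contests follow $\omega$, we have $P=Q$. Given the Poisson processes, the probability that all contests follow $\omega$ is therefore $\prod_kp(y_k)$.

Almost surely $Q(t)/t\to s(\omega)$, and $t_k/k$ converges to a positive constant. Stability then implies $\liminf_ky_k/k>0$. Hence
\[
\sum_k\bigl(1-p(y_k)\bigr)\le\sum_ke^{-by_k}<\infty.
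\]
Each factor of the product is positive, so the product is almost surely positive, and so is its expectation.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:dispersion}]
Part (i) follows from Theorem~\ref{thm:fixation} and Lemma~\ref{lem:persist}. Since $P(t)/t\to s$, we have $V_t/t^2\to\|s\|^2$. Moreover
\[
\|s\|^2=\sum_is_i\sum_{j\in\Gamma(i)}r_{ij}\sigma_{ij}=\sum_{i\to j}r_{ij}(s_i-s_j),
\]
and every term of the last sum is positive by stability. This proves (ii).

For (iii), write $\widetilde N_{ij}(t)=N_{ij}(t)-r_{ij}t$. By the law of the iterated logarithm, $\widetilde N_{ij}(t)^2=o(t^{3/2})$ almost surely. Squaring \eqref{eq:representation} and summing over $i$ gives
\begin{equation}\label{eq:expansion}
V_t=\|s\|^2t^2+2t\sum_{i\to j}(s_i-s_j)\widetilde N_{ij}(t)+o(t^{3/2})\qquad\text{a.s.}
\end{equation}
The vector $(\widetilde N_{ij}(t)/\sqrt t)_{\{i,j\}\in E}$ converges in distribution to a vector of independent centered normal variables with variances $r_{ij}$.

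This convergence persists after conditioning on any event of positive probability, by the usual mixing argument \cite{Renyi}. Indeed, it holds for events determined by the history up to a fixed time, because later Poisson increments are independent of that history. Such events approximate in probability every event determined by the whole process. Conditioning on $\{\sigma=\omega\}$ for a stable $\omega$, and using \eqref{eq:expansion}, proves (iii) for $a=1$. Restoring the scale multiplies $V_t$ by $a^2$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:bounds}]
The scores are integers, so $s_i-s_j\ge1$ on every arc of $\sigma$. Theorem~\ref{thm:dispersion}(ii) then gives $\|s\|^2\ge|E|$. Also $R_t/t\to\max_is_i-\min_is_i$, and both upper bounds follow from $|s_i|\le d_i$. By stability, an agent of maximal score has no incoming arc, so its score is its degree. Likewise an agent of minimal score has score equal to minus its degree. This gives the lower bound for the range.

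On $\{0,1,2\}^k$, direct each edge toward its endpoint with the smaller coordinate sum. The score of $z$ is $\sum_l(z_l-1)$, which drops by exactly $1$ along every arc. This orientation is stable and has $\|s\|^2=|E|$. On a bipartite graph, direct all edges from one class to the other. The scores are $d_i$ on the first class and $-d_i$ on the second, so the orientation is stable and has $\|s\|^2=\sum_id_i^2$. Both orientations occur with positive probability by Theorem~\ref{thm:dispersion}(i).
\end{proof}

\subsection{Garbage Dynamics on Finite Graphs}

Once all contests follow $\sigma$, garbage moves only along its arcs. Concentration then depends on the sinks of the stable orientations.

\begin{proof}[\bf Proof of Theorem~\ref{thm:garbage}]
Let $T<\infty$ be a time after which every contest follows $\sigma$. Let $h_i\le n-1$ be the length of the longest directed path of $\sigma$ that starts at $i$. Then $h_i=0$ exactly at the sinks, and $h_i\ge h_j+1$ whenever $i\to j$. Put
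\[
\Phi(t)=\sum_ih_ix_i(t).
\]
After time $T$, a contest won by $i$ lowers $\Phi$ by at least $\alpha$ times the load of $i$.

Call an interval $(k,k+1]$, with $k$ an integer, \emph{full} if every edge has a contest in it. By the strong law, full intervals have positive density. During a full interval with $k\ge T$, each agent $i$ that is not a sink wins at least once, and just before its first win its load is at least $x_i(k)$. Hence
\[
\Phi(k+1)\le\Phi(k)-\alpha\sum_{i:\,h_i>0}x_i(k)\le\Bigl(1-\frac\alpha n\Bigr)\Phi(k).
\]
So $\Phi(t)\to0$ exponentially fast, and the same holds for the loads outside the sinks. The load of a sink is nondecreasing after $T$, and it gains at most $\Phi(t)$ after any time $t\ge T$. It therefore converges exponentially fast too.

If $\alpha=1$, all garbage outside the sinks moves along at least one arc in each full interval after $T$. After $n-1$ such intervals it has all reached the sinks, where it stays.
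\end{proof}

\begin{lemma}[Stable orientations with two sinks]\label{lem:twosinks}
For unit rates, every finite noncomplete graph has a stable orientation with at least two sinks.
\end{lemma}

\begin{proof}
Choose agents $u_1,u_2,\ldots$ in turn. Given $O_l=\{u_1,\ldots,u_{l-1}\}$, let $u_l$ maximize
\[
\phi_l(z)=d_z+2\,|O_l\setminus\Gamma(z)|\qquad\text{over }z\notin O_l.
\]
Stop at the first index $k$ for which $O_k\not\subseteq\Gamma(u_k)$. This index exists because $G$ is not complete. The agents $u_1,\ldots,u_{k-1}$ are pairwise adjacent.

For $l\le k$, color $u_l$ \emph{high} if it is adjacent to $u_k$, and \emph{low} otherwise. In particular $u_k$ is low, and so is at least one earlier agent. Direct each edge $\{u_l,z\}$ with $z\notin O_l$ toward $u_l$ if $u_l$ is low, and away from $u_l$ if $u_l$ is high. This orients each edge meeting $\{u_1,\ldots,u_k\}$ exactly once. Orient the remaining edges so as to maximize $\|s\|^2$.

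Reversing one of the remaining arcs $i\to j$ would change $\|s\|^2$ by
\[
(s_i-2)^2+(s_j+2)^2-s_i^2-s_j^2=8-4(s_i-s_j).
\]
By maximality, $s_i-s_j\ge2$ on these arcs.

Now consider an edge $\{u_l,z\}$ with $z\notin O_l$. Let $O'_l$ be the set of agents in $O_l$ with the same color as $u_l$. We have $O_l\setminus\Gamma(u_l)\subseteq O'_l$, since the left side is empty for $l<k$ and equals $O'_k$ for $l=k$.

Suppose that $u_l$ is low. Its out-neighbors are exactly the agents of $O'_l\cap\Gamma(u_l)$, so
\[
s_{u_l}=-d_{u_l}+2\,|O'_l\cap\Gamma(u_l)|=2|O'_l|-\phi_l(u_l).
\]
The out-neighbors of $z$ include $u_l$ and all of $O'_l\cap\Gamma(z)$. Therefore
\[
s_z\ge-d_z+2+2\,|O'_l\cap\Gamma(z)|\ge2+2|O'_l|-\phi_l(z)\ge s_{u_l}+2,
\]
where the last step uses the choice of $u_l$. If $u_l$ is high, the same computation with in-neighbors gives $s_z\le s_{u_l}-2$. The orientation is thus stable.

A low agent $u_l$ is a sink when $O'_l\cap\Gamma(u_l)=\emptyset$. This holds for $u_k$ and for the first low agent, and these two agents are distinct.
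\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:complete}]
If $G$ is complete, the acyclic orientation $\sigma$ has exactly one sink. By Theorem~\ref{thm:garbage}, the load of that sink tends to $M$.

If $G$ is not complete, Lemma~\ref{lem:twosinks} gives a stable orientation with distinct sinks $y$ and $z$. By Lemma~\ref{lem:persist}, with positive probability all contests follow it. On that event $y$ and $z$ never win, so $x_y(t)\ge x_y(0)$ and $x_z(t)\ge x_z(0)$ for all $t$. Every agent differs from at least one of $y$ and $z$, and so never holds more than $M-\min_ix_i(0)$.
\end{proof}

\section{Examples}\label{sec:examples}

We illustrate the results on graphs whose stable orientations can be listed. All rates equal one.

\subsection{Complete graphs}

The stable orientations of $K_n$ are the $n!$ linear orders, with scores $n-1,n-3,\ldots,1-n$. Hence, almost surely,
\[
\frac{V_t}{t^2}\longrightarrow\frac{a^2n(n^2-1)}3,\qquad\frac{R_t}t\longrightarrow2a(n-1).
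\]
The variance in Theorem~\ref{thm:dispersion}(iii) is $4a^4n^2(n^2-1)/3$. For every $\alpha\in(0,1]$, the load of the last agent in the order tends to $M$. The case $n=2$ of this last statement is \cite[Corollary~4]{Li}.

\subsection{The path with three agents}

All four orientations are stable, with score vectors $\pm(1,0,-1)$ and $\pm(-1,2,-1)$. So $\lim V_t/t^2$ takes each of the values $2a^2$ and $6a^2$ with positive probability.

By Lemma~\ref{lem:persist}, with positive probability the middle agent wins every contest. The two end agents then keep their initial garbage forever. If both start with positive loads, this contradicts \cite[Theorem~5]{Li}. The argument given there shows that a sequence of contests merging two loads always has positive conditional probability. That probability is not bounded below as the payoff gaps grow, so the merger need not occur.

\subsection{The integer line}

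On $\mathbb Z$, an arc $i\to j$ always has $s_i\ge0\ge s_j$. Both scores vanish exactly when the arc is the middle one of three consecutive arcs pointing the same way. The stable orientations are therefore those with no directed path of length three. By Theorem~\ref{thm:fixation}, from any initial payoffs every agent has an asymptotic speed in $\{-2a,0,2a\}$, and no two neighbors have the same speed.

\section{Discussion and Future Research}

Under \eqref{eq:assumption}, the long-term behavior of the payoffs is governed by a random stable orientation. On a finite graph its scores give the growth of the dispersion, and its sinks collect the garbage. The list of possible orientations depends only on the graph and the rates.

Several questions are not settled here. Theorem~\ref{thm:fixation} bounds the number of upsets on an edge but gives no estimate for the time of the last one. Its constant comes from about $2D/\rho$ nested choices of scale, and we have not tried to optimize it. We also do not know which graphs of unbounded degree fixate. On finite graphs we have found the support of the law of $\sigma$, but not the probabilities or their dependence on $a\beta$. Finally, Lemma~\ref{lem:twosinks} uses equal rates, and it would be interesting to describe the weighted graphs in which every stable orientation has a single sink.

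\section{Statements and Declarations}

\subsection{Data Availability}
The paper relies on no data and no numerical computation.

\begin{thebibliography}{99}

\bibitem{BTD} E. Bonabeau, G. Theraulaz and J.-L. Deneubourg. Phase diagram of a model of self-organizing hierarchies. \emph{Physica A}, 217:373--392, 1995.

\bibitem{WS} G. Weisbuch and D. Stauffer. ``Antiferromagnetism'' in social relations and Bonabeau model. arXiv:physics/0612245.

\bibitem{LiBon} H.-L. Li. Bonabeau model on fully occupied site graphs. arXiv:2307.01626.

\bibitem{Li} H.-L. Li. Payoff polarization and garbage concentration in a stochastic garbage disposal game. arXiv:2610.27842.

\bibitem{LiGroup} H.-L. Li. Social influence polarization and garbage stabilization in a stochastic competition model. arXiv:2612.48548.

\bibitem{AGS} P. P. Analytis, A. Gelastopoulos and H. Stojic. Ranking-based rich-get-richer processes. \emph{Annals of Applied Probability}, 33(6A):4366--4394, 2023.

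\bibitem{MS} M. Menshikov and V. Shcherbakov. Localisation in a growth model with interaction. Arbitrary graphs. \emph{ALEA}, 17:473--489, 2020.

\bibitem{HLNRSS} M. R. Hil\'ario, O. Louidor, C. M. Newman, L. T. Rolla, S. Sheffield and V. Sidoravicius. Fixation for distributed clustering processes. \emph{Communications on Pure and Applied Mathematics}, 63, 2010. arXiv:0906.3154.

\bibitem{MPW} M. Menshikov, S. Popov and A. Wade. \emph{Non-homogeneous Random Walks: Lyapunov Function Methods for Near-Critical Stochastic Systems}. Cambridge University Press, 2017.

\bibitem{Harris} T. E. Harris. Nearest-neighbor Markov interaction processes on multidimensional lattices. \emph{Advances in Mathematics}, 9:66--89, 1972.

\bibitem{Kh} R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. \emph{Theory of Probability and its Applications}, 4:309--318, 1959.

\bibitem{Renyi} A. R\'enyi. On mixing sequences of sets. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 9:215--228, 1958.

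\end{thebibliography}

\end{document}
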